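\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Gradient Coding\\ with Biased Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
COCO-EF is a distributed learning method of Li, Xiao and Skoglund that handles stragglers by gradient coding and saves communication by biased compression with error feedback. Their main theorem gives an $O(1/\sqrt{T})$ convergence rate with explicit constants. Its proof unrolls two coupled error recursions and evaluates the resulting nested geometric sums. We give a short, self-contained proof of the same theorem, with the same hypotheses, range of $T$ and constants. The errors are measured in a time-averaged mean-square norm, in which straggling does not amplify the stored errors, so no recursion has to be solved. The argument also shows that the restriction $\delta<1/2$ on the compression function is not needed for the rate.
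\end{abstract}

\section{Introduction}
In distributed learning (DL), a server trains a model from gradients computed on many devices. Two obstacles slow this process down.

The first is the \textbf{cost of communication}. Biased compression functions, such as top-$K$ sparsification, shorten the messages but can prevent convergence. Error feedback repairs this: a device stores what was lost in compression and adds it to its next message \cite{seide,scj,krsj}. The second is the presence of \textbf{stragglers}, that is, devices that fail to answer in time. Gradient coding replicates the data, so that the other devices can supply the global gradient exactly \cite{tandon} or in expectation \cite{bitar}.

Li, Xiao and Skoglund \cite{lxs} combined the two remedies in COCO-EF and proved that it converges at rate $O(1/\sqrt T)$ for smooth losses. The hard part of their proof is a bound on the sum of the stored errors. They unroll a recursion for the individual errors, insert the result into a recursion for the sum, unroll again, and finally add over the iterations. This produces triple sums with two decay rates, and a free parameter has to be chosen to put these rates in the right order.

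In this work, we average over the iterations first. Both recursions then have the form $y_{t+1}\le p\,y_t+(1-p)z_t$, where $p$ is the straggler probability, $y_t\ge0$ and $y_0=0$. Such a recursion implies at once that the average of $y_t$ is at most the average of $z_t$. What remains are two scalar inequalities, each solved by moving one term to the left-hand side.

Our proof is related to earlier work as follows:
\begin{itemize}
\item The only previous proof of the theorem that we know is the one in \cite{lxs}. We share its overall plan, namely a bound on the coded gradients, an error bound and a descent step, as well as its one-step relations for the errors. We prove everything that we use.
\item The virtual sequence in the descent step is standard. It comes from perturbed iterate analysis \cite{mania} and was developed for error feedback in \cite{scj,krsj,sk}.
\item Closing a feedback loop in a norm on sequences is the small-gain principle of control theory, which was applied to distributed optimization in \cite{nos}. For error feedback without stragglers, Stich \cite{stich} replaced unrolling by a Lyapunov function. Time-summed error bounds appear in \cite{gao}, and unsquared ones in \cite{bai}. We claim no novelty for these general ideas.
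\item Error feedback with partial participation is analyzed in \cite{lili,sapef}. These works treat other algorithms and do not give the bound of \cite{lxs}.
\end{itemize}

Our contributions are the following:
\begin{itemize}
\item We prove \cite[Theorem~1]{lxs} in full, without unrolling, geometric sums, a comparison of decay rates or Lyapunov weights. We also replace the expansion of the coded gradients by an orthogonality argument.
\item We obtain the theorem from one inequality with simpler constants that holds for all compression parameters below one. The same estimates give the $O(1/\sqrt T)$ rate without the compression discrepancy assumption of \cite{lxs}.
\end{itemize}

Section~\ref{sec:model} describes the problem, and Section~\ref{sec:method} recalls the method. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

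\section{Problem Model}\label{sec:model}
We use the model of \cite{lxs}. A server and $N$ devices minimize
\[
F(\bt)=\sum_{k=1}^M f_k(\bt),\qquad \bt\in\mathbb{R}^D,
\]
where $f_k$ is the differentiable loss of the $k$-th data subset. Put $I_i^t=0$ if device $i$ straggles in iteration $t$, and $I_i^t=1$ otherwise. These indicators are independent, and $\Pr(I_i^t=0)=p\in[0,1)$.

\section{COCO-EF: Compressed Gradient Coding with Error Feedback}\label{sec:method}
Let $s(i,k)\in\{0,1\}$ indicate whether device $i$ holds subset $k$. The allocation is pairwise balanced \cite{bitar}:
\begin{equation}\label{eq:balance}
\sum_{i} s(i,k)=d_k\ge1,\qquad \sum_{i} s(i,k)s(i,l)=\frac{d_kd_l}{N}\quad(k\ne l).
\end{equation}
Fix a compression function $\cC$, a learning rate $\gamma>0$ and an initial model $\bt^0$, and set $\be_i^0=\mathbf 0$. In iteration $t$, the coded gradient and the compression residual of device $i$ are
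\[
\bg_i^t=\sum_{k}\frac{s(i,k)}{(1-p)d_k}\nabla f_k(\bt^t),\qquad
\br_i^t=\gamma\bg_i^t+\be_i^t-\cC(\gamma\bg_i^t+\be_i^t).
\]
For the analysis, we define these vectors for stragglers too. A non-straggler sends the compressed vector and stores the residual. A straggler sends nothing and keeps its old error. The server subtracts the messages it receives, so
\begin{equation}\label{eq:update}
\bt^{t+1}=\bt^t-\sum_i I_i^t(\gamma\bg_i^t+\be_i^t-\br_i^t),\qquad
\be_i^{t+1}=\be_i^t+I_i^t(\br_i^t-\be_i^t).
\end{equation}
If $\cC$ is random, its randomness is fresh in each iteration and independent of the indicators, as is implicit in \cite{lxs}.

\section{Convergence Analysis}\label{sec:analysis}
The following five assumptions are those of \cite{lxs}. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{as:smooth}
$\nabla F$ is $L$-Lipschitz, and hence $F(\bx)\le F(\by)+\langle\nabla F(\by),\bx-\by\rangle+\frac L2\|\bx-\by\|^2$ for all $\bx,\by$.
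\end{assumption}
\begin{assumption}\label{as:het}
$\|\nabla f_k(\bt)-\frac1M\nabla F(\bt)\|^2\le\beta^2$ for all $k$ and $\bt$.
\end{assumption}
\begin{assumption}\label{as:low}
$F(\bt)\ge F^*$ for all $\bt$.
\end{assumption}
\begin{assumption}\label{as:agg}
For some $q_A\in[0,1)$ and all $\bx_1,\dots,\bx_N$, we have $\E\|\sum_i[\bx_i-\cC(\bx_i)]\|^2\le q_A\|\sum_i\bx_i\|^2$.
\end{assumption}
\begin{assumption}\label{as:comp}
For some $\delta\in[0,1)$ and all $\bx$, we have $\E\|\bx-\cC(\bx)\|^2\le\delta\|\bx\|^2$.
\end{assumption}

For a family $\bu=(\bu_1,\dots,\bu_N)$ of vectors, write $\bu_\Sigma=\sum_i\bu_i$ and $\|\bu\|^2=\sum_i\|\bu_i\|^2$. For a random sequence $(\bu^t)$ of vectors or families, define
\[
\|\bu\|_T^2\triangleq\frac1{T+1}\sum_{t=0}^T\E\|\bu^t\|^2 .
\]
Then $\|\cdot\|_T$ is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply. The quantity to be bounded is
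\[
G\triangleq\frac1{T+1}\sum_{t=0}^T\E\|\nabla F(\bt^t)\|^2 .
\]
We also put $\Delta=F(\bt^0)-F^*$ and
\[
\vartheta=\sum_{k}\Big(\frac1{d_k}-\frac1N\Big),\qquad
\kappa=\frac1N+\frac{2\vartheta}{M^2},\qquad
\sigma^2=\frac{2p\beta^2\vartheta}{1-p},\qquad
m=\frac{p\kappa}{1-p}.
\]

Two lemmas prepare for the theorem. The first bounds the coded gradients, and the second bounds the errors.

\begin{lemma}\label{lem:code}
Under Assumption~\ref{as:het},
\[
(1-p)\bg_\Sigma^t=\nabla F(\bt^t),\qquad
(1-p)^2\|\bg^t\|^2\le2\beta^2\vartheta+\kappa\|\nabla F(\bt^t)\|^2 .
\]
In particular, $p(1-p)\|\bg\|_T^2\le V\triangleq\sigma^2+mG$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\begin{lemma}\label{lem:err}
Under Assumptions~\ref{as:smooth}--\ref{as:comp}, $\|\be_\Sigma\|_T^2\le\gamma^2(aG+bV)$, where
\[
a=\frac{q_A}{(1-p)^2(1-\sqrt{q_A})^2},\qquad
b=\frac{4\delta}{(1-p)(1-\sqrt\delta)^2(1-\sqrt{q_A})}.
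\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:err}.
\end{proof}

We now recall the constants of \cite[eqs.~(20), (21), (23), (24)]{lxs}. With $h=\delta+\frac12$, $\rho_1=p+2(1-p)\delta$ and $\rho_2=p+(1-p)h$, they read
\begin{align*}
\xi_1&=\frac1{1-\rho_2}\left\{\frac{8\beta^2p\delta\vartheta}{1-p}+\frac{(4\delta+2)\,4\delta p\beta^2\vartheta}{\rho_1(1-\rho_1)}\right\},\\
\xi_2&=\frac1{1-\rho_2}\left\{\frac{4p\delta\kappa}{1-p}+\frac{q_Ah}{(1-p)(h-q_A)}+\frac{\rho_2(4\delta+2)\,2\delta p\kappa}{\rho_1(\rho_2-\rho_1)}\right\},\\
\varepsilon_0&=\frac L2\left[(1+\lambda)(1+m)+\frac{\xi_2}{\lambda}\right],\qquad
\varepsilon_1=L\sigma^2\Big(\lambda+\frac12\Big),\qquad\text{where }\lambda=\sqrt{\xi_1/\sigma^2}.
\end{align*}
Part (ii) of the next theorem is \cite[Theorem~1]{lxs}.

\begin{theorem}[Convergence of COCO-EF]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:comp} hold.

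(i) For every $\gamma>0$ and $T\ge0$,
\begin{equation}\label{eq:general}
G\le\frac{\Delta}{\gamma(T+1)}+\frac{L\gamma}2(G+V)+L\gamma\sqrt{G(aG+bV)} .
\end{equation}

(ii) If $\delta<\frac12$, $q_A<\frac{2\delta+1}2$, $\gamma=\phi/\sqrt{T+1}$ with $\phi>0$, and $T>(\varepsilon_0\phi)^2-1$, then
\begin{equation}\label{eq:main}
\frac1{T+1}\sum_{t=0}^T\E\|\nabla F(\bt^t)\|^2
\le\frac{\varepsilon_1\phi}{\sqrt{T+1}-\varepsilon_0\phi}+\frac{F(\bt^0)-F^*}{\phi\sqrt{T+1}-\varepsilon_0\phi^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The formula for $\varepsilon_0$ in \cite{lxs} is undefined when $\sigma=0$ or $\delta=0$, but our proof covers these cases too. If $\sigma=0<\delta$, we define $\lambda$ by cancelling $\sigma^2$, which gives \eqref{eq:lambda} below. If $\delta=0$, we drop the terms involving $\lambda$.

\begin{corollary}\label{cor:free}
Let Assumptions~\ref{as:smooth}--\ref{as:low} and~\ref{as:comp} hold with any $\delta<1$, and let $\gamma=\phi/\sqrt{T+1}$ with $\phi>0$. As $T\to\infty$ with the other parameters fixed,
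\[
G\le\frac1{\sqrt{T+1}}\Big(\frac\Delta\phi+\frac{L\sigma^2\phi}2\Big)+O(T^{-3/4}).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

We add two observations:
\begin{itemize}
\item The leading term in Corollary~\ref{cor:free} does not depend on the compression function. This effect is well known for error feedback without stragglers \cite{sk,stich}. The corollary includes the range $\delta\ge\frac12$, in which convergence was observed numerically in \cite{lxs}.
\item We use Assumption~\ref{as:agg} only in expectation and only for the vectors $\gamma\bg_i^t+\be_i^t$, which is how it is formulated in \cite{lili}. The version for all vectors is much more restrictive. If $N\ge3$ and $\cC$ is deterministic, applying it to $(\bx,\by,-\bx-\by,\mathbf 0,\dots,\mathbf 0)$ shows that $\cC$ is additive. This excludes top-$K$ sparsification with $1\le K<D$. Our proof does not rely on this additivity.
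\end{itemize}

\section{Conclusions}\label{sec:concl}
We gave a short proof of the convergence theorem for COCO-EF with its original constants. Averaging over the iterations before combining the estimates turns the two coupled error recursions into two scalar inequalities. The conditions $\delta<\frac12$ and $q_A<\delta+\frac12$ are needed only to express the result through the constants of \cite{lxs}.

\begin{thebibliography}{99}
\bibitem{seide} F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in \emph{Proc. Interspeech}, 2014.
\bibitem{scj} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{krsj} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, 2019.
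\bibitem{tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017.
\bibitem{bitar} R. Bitar, M. Wootters, and S. El Rouayheb, ``Stochastic gradient coding for straggler mitigation in distributed learning,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, no.~1, 2020.
\bibitem{lxs} C. Li, M. Xiao, and M. Skoglund, ``Biased compression in gradient coding for distributed learning,'' arXiv:2603.16353, 2026.
\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.
\bibitem{sk} S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication,'' arXiv:1909.05350, 2019.
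\bibitem{nos} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' arXiv:1607.03218, 2016.
\bibitem{stich} S. U. Stich, ``On communication compression for distributed optimization on heterogeneous data,'' arXiv:2009.02388, 2020.
\bibitem{gao} Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich, ``Composite optimization with error feedback: The dual averaging approach,'' arXiv:2510.03507, 2025.
\bibitem{bai} H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang, ``Communication-efficient agnostic federated learning via faster convergence and compression,'' arXiv:2609.36610, 2026.
\bibitem{lili} X. Li and P. Li, ``Analysis of error feedback in federated non-convex optimization with biased compression,'' arXiv:2211.14292, 2022.
\bibitem{sapef} D. K. Redie, R. Arablouei, and S. Werner, ``SA-PEF: Step-ahead partial error feedback for efficient federated learning,'' arXiv:2601.20738, 2026.
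\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Define $\bw_k\in\mathbb{R}^N$ by $w_k(i)=s(i,k)/d_k-1/N$. By \eqref{eq:balance}, these vectors are orthogonal to each other and to the all-ones vector, and $\|\bw_k\|^2=1/d_k-1/N$. With all gradients taken at $\bt^t$,
\[
(1-p)\bg_i^t=\frac1N\nabla F+\sum_k w_k(i)\nabla f_k .
\]
Summing over $i$ gives the first claim. Pythagoras' theorem, applied in each of the $D$ coordinates, gives
\[
(1-p)^2\|\bg^t\|^2=\frac1N\|\nabla F\|^2+\sum_k\Big(\frac1{d_k}-\frac1N\Big)\|\nabla f_k\|^2 .
\]
The second claim follows because $\|\nabla f_k\|^2\le2\beta^2+2\|\nabla F\|^2/M^2$ by Assumption~\ref{as:het}. \qed

\section{Proof of Lemma~\ref{lem:err}}\label{app:err}
All second moments below are finite by induction on $t$, since $\|\bg^t\|$ grows at most linearly in $\|\bt^t\|$ and Assumption~\ref{as:comp} controls $\br^t$. Let $\E_t$ denote expectation over $I_1^t,\dots,I_N^t$, with $\bt^t$, $\be^t$ and $\br^t$ held fixed. Variances of independent terms add, so for fixed $\bz$ and $\bu$,
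\begin{equation}\label{eq:var}
\E_t\Big\|\bz+\sum_iI_i^t\bu_i\Big\|^2=\|\bz+(1-p)\bu_\Sigma\|^2+p(1-p)\|\bu\|^2 .
\end{equation}

\emph{Stragglers.} By \eqref{eq:update}, \eqref{eq:var} and convexity of $\|\cdot\|^2$,
\begin{align*}
\E_t\|\be^{t+1}\|^2&=p\|\be^t\|^2+(1-p)\|\br^t\|^2,\\
\E_t\|\be_\Sigma^{t+1}\|^2&=\|p\,\be_\Sigma^t+(1-p)\br_\Sigma^t\|^2+p(1-p)\|\br^t-\be^t\|^2\\
&\le p\|\be_\Sigma^t\|^2+(1-p)\big(\|\br_\Sigma^t\|^2+p\|\br^t-\be^t\|^2\big).
\end{align*}
Take expectations and average over $t=0,\dots,T$. Since $\be^0=\mathbf 0$, the averaged left-hand sides are at least $\|\be\|_T^2$ and $\|\be_\Sigma\|_T^2$, respectively. Move the first term on each right-hand side to the left and divide by $1-p$. The first relation gives $\|\be\|_T\le\|\br\|_T$, and hence $\|\br-\be\|_T\le2\|\br\|_T$. The second then gives
\begin{equation}\label{eq:hold}
\|\be_\Sigma\|_T^2\le\|\br_\Sigma\|_T^2+4p\|\br\|_T^2 .
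\end{equation}

\emph{Compression.} By Assumption~\ref{as:comp}, $\|\br\|_T\le\sqrt\delta\,\|\gamma\bg+\be\|_T\le\sqrt\delta\,(\gamma\|\bg\|_T+\|\br\|_T)$. Therefore
\begin{equation}\label{eq:local}
\|\be\|_T\le\|\br\|_T\le\frac{\gamma\sqrt\delta}{1-\sqrt\delta}\|\bg\|_T .
\end{equation}
For $c\in[0,1)$, convexity gives $c^2\|\bx+\by\|^2\le c\|\bx\|^2+\frac{c^2}{1-c}\|\by\|^2$. With $c=\sqrt{q_A}$, Assumption~\ref{as:agg} thus yields
\begin{equation}\label{eq:agg}
\|\br_\Sigma\|_T^2\le q_A\|\be_\Sigma+\gamma\bg_\Sigma\|_T^2
\le\sqrt{q_A}\,\|\be_\Sigma\|_T^2+\frac{\gamma^2q_A}{1-\sqrt{q_A}}\|\bg_\Sigma\|_T^2 .
\end{equation}
Inserting \eqref{eq:local} and \eqref{eq:agg} into \eqref{eq:hold}, we obtain
\[
(1-\sqrt{q_A})\|\be_\Sigma\|_T^2\le\frac{\gamma^2q_A}{1-\sqrt{q_A}}\|\bg_\Sigma\|_T^2+\frac{4\gamma^2\delta}{(1-\sqrt\delta)^2}\,p\|\bg\|_T^2 .
\]
By Lemma~\ref{lem:code}, $\|\bg_\Sigma\|_T^2=G/(1-p)^2$ and $p\|\bg\|_T^2\le V/(1-p)$, which proves the lemma. \qed

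\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Part (i).} Let $\bx^t=\bt^t-\be_\Sigma^t$ be the virtual sequence. Then $\bx^0=\bt^0$, and \eqref{eq:update} gives $\bx^{t+1}=\bx^t-\gamma\sum_iI_i^t\bg_i^t$. By Assumption~\ref{as:smooth}, Lemma~\ref{lem:code} and \eqref{eq:var},
\[
\E_tF(\bx^{t+1})\le F(\bx^t)-\gamma\langle\nabla F(\bx^t),\nabla F(\bt^t)\rangle
+\frac{L\gamma^2}2\Big(\|\nabla F(\bt^t)\|^2+p(1-p)\|\bg^t\|^2\Big).
\]
Since $\nabla F$ is $L$-Lipschitz, the inner product is at least $\|\nabla F(\bt^t)\|^2-L\|\be_\Sigma^t\|\,\|\nabla F(\bt^t)\|$. Take expectations, average over $t=0,\dots,T$ and divide by $\gamma$. Assumption~\ref{as:low}, Lemma~\ref{lem:code} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:descent}
G\le\frac\Delta{\gamma(T+1)}+\frac{L\gamma}2(G+V)+L\|\be_\Sigma\|_T\sqrt G .
\end{equation}
Lemma~\ref{lem:err} now yields \eqref{eq:general}.

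\emph{Part (ii).} It remains to compare constants. Suppose first that $\delta>0$. We claim that
\begin{equation}\label{eq:compare}
b\le2\lambda^2,\qquad a+\lambda^2m\le\xi_2 .
\end{equation}
Since $4\delta+2=4h$ and $1-\rho_2=\rho_2-\rho_1=\frac12(1-\rho_1)=(1-p)(1-h)$, the definitions become
\begin{align}
\lambda^2&=\frac{4\delta}{(1-p)(1-h)}\left[1+\frac{h}{\rho_1(1-h)}\right],\label{eq:lambda}\\
\xi_2&=\frac{4\delta m}{(1-p)(1-h)}\left[1+\frac{2\rho_2h}{\rho_1(1-h)}\right]+\frac{q_A}{(1-p)^2(1-h)(1-q_A/h)}.\label{eq:xi2}
\end{align}
We have $(1-\sqrt\delta)^2=1-h+2(\sqrt\delta-\frac12)^2\ge1-h$ and $1-\sqrt{q_A}\ge\frac12(1-q_A)\ge\frac12(1-h)$. Together with $\rho_1\le1$, these give
\[
b\le\frac{8\delta}{(1-p)(1-h)^2}\le2\lambda^2 .
\]
In \eqref{eq:xi2}, the first term is at least $\lambda^2m$ because $2\rho_2\ge2h\ge1$. The second is at least $a$ because $h+q_A/h\ge2\sqrt{q_A}$, that is, $(1-h)(1-q_A/h)\le(1-\sqrt{q_A})^2$. This proves \eqref{eq:compare}.

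By the AM--GM inequality, \eqref{eq:compare} and $V=\sigma^2+mG$,
\[
\sqrt{G(aG+bV)}\le\frac{\lambda G}2+\frac{aG+bV}{2\lambda}
\le\lambda\sigma^2+\frac12\Big[\lambda(1+m)+\frac{\xi_2}\lambda\Big]G .
\]
Substituting this into \eqref{eq:general} gives
\begin{equation}\label{eq:final}
(1-\varepsilon_0\gamma)\,G\le\varepsilon_1\gamma+\frac\Delta{\gamma(T+1)} .
\end{equation}
If $\delta=0$, the errors vanish by \eqref{eq:local}, and \eqref{eq:descent} is already \eqref{eq:final} with $\varepsilon_0=L(1+m)/2$ and $\varepsilon_1=L\sigma^2/2$.

For $\gamma=\phi/\sqrt{T+1}$, the condition on $T$ says that $\varepsilon_0\gamma<1$. Dividing \eqref{eq:final} by $1-\varepsilon_0\gamma$ gives \eqref{eq:main}. \qed

\section{Proof of Corollary~\ref{cor:free}}\label{app:cor}
Neither \eqref{eq:local} nor \eqref{eq:descent} uses Assumption~\ref{as:agg}. Below, $c_1$ and $c_2$ denote constants independent of $T$. By \eqref{eq:local} and Lemma~\ref{lem:code},
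\[
\|\be_\Sigma\|_T\le\sqrt N\,\|\be\|_T\le c_1\gamma\sqrt{1+G}.
\]
Since $\Delta/(\gamma(T+1))=\gamma\Delta/\phi^2$, inequality \eqref{eq:descent} gives $G\le c_2\gamma(1+G)$. Hence $G=O(\gamma)$ as $T\to\infty$. Inserting this into the right-hand side of \eqref{eq:descent} gives $G\le\gamma(\Delta/\phi^2+L\sigma^2/2)+O(\gamma^{3/2})$, which is the claim. \qed

\end{document}
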